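# Orthogonal Directions from Laplacian Eigenfunctions

Claude

*Autonomous unpublished manuscript*

*A classification, with four exceptional curved geometries*

## Abstract

Directional graph networks use gradients of Laplacian eigenvectors as a substitute for the axes of an image. On a grid these fields can be chosen orthogonal at every node, and local orthogonality elsewhere was left open. We settle the question in the continuum limit by classifying all closed Riemannian $d$-manifolds that carry $d$ nonconstant Laplace eigenfunctions with pairwise orthogonal gradients. Nothing is assumed about curvature, topology, frequencies or critical points.

Every such manifold is a finite quotient of a torus, and the eigenfunctions are cosines of global coordinates. On surfaces the metric must be flat. In dimension three and higher it need not be. For fixed eigenvalues, the possible metrics form a family with exactly $10\binom d3+\binom d4$ parameters. All are real-analytic and only one is flat. The parameters are indexed by the four Euclidean signatures $(3,3,3)$, $(2,4,4)$, $(2,3,6)$ and $(2,2,2,2)$. The classification also governs asymptotic orthogonality on graphs that approximate a manifold.

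## 1 Introduction

A convolution on an image relies on two perpendicular axes that are defined at every pixel. Beaini et al. [3] proposed to give a graph such axes by taking gradients of Laplacian eigenvectors. On a lattice, suitable eigenvectors are cosines of the coordinates. Their gradients point along the axes, and aggregation along them reproduces convolutional kernels.

However, orthogonality of two eigenvectors says little about the angle between their gradients at a given node. The authors of [3] note this in their Section 2.6 and leave it to future work, together with the choice of directions beyond the lowest frequencies. The underlying question is one of existence:

> On which spaces can a full set of eigenfunctions be chosen, at any frequencies, so that their gradients are orthogonal everywhere?

We answer it for closed Riemannian manifolds, the continuum limits of geometric graphs. The natural guess is that only flat spaces qualify. This guess predicts the topology correctly in every dimension, and it predicts the metric correctly on surfaces. It fails in dimension three. For every $t>-1$, the metric

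$$
g=\frac{dx_1^2+dx_2^2+dx_3^2}{1+t\,\sin^2x_1\sin^2x_2\sin^2x_3} \tag{1}
$$

on $(\mathbb R/2\pi\mathbb Z)^3$ has the eigenfunctions $\cos x_1,\cos x_2,\cos x_3$. Their gradients are orthogonal, and the metric is curved when $t\neq0$. We show that there are exactly four types of such deformations, that small deformations can be combined freely, and that there are no other examples.

Our result differs from earlier work on eigenfunction coordinates [2, 6, 12], which seeks linearly independent gradients. It also differs from recent rigidity theorems [11, 13], which obtain flatness from hypotheses on the products of an entire eigenbasis. We use only $d$ eigenfunctions. To our knowledge, both the classification and the curved examples are new.

## 2 Theoretical development

### 2.1 Intuitive overview

When two gradients are orthogonal, the flow of each function preserves the other. With $d$ functions in dimension $d$, this leaves very little room for critical points. We show that each eigenfunction is critical only along closed hypersurfaces, which we call *walls*. Each wall carries the same structure in one dimension less, so the walls cut the manifold into boxes.

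On these boxes, the eigenvalue equations reduce to one equation for the volume density. Its linearization at the flat solution multiplies the monomial $s_1^{p_1-1}\cdots s_d^{p_d-1}$ by

$$\sum_i\Big(1-\frac1{p_i}\Big)-2 .$$

This is minus the Euler characteristic of a sphere with cone points of orders $p_i$. It vanishes for just four signatures, each with at least three entries. This explains why surfaces are rigid and where the curved examples come from.

### 2.2 Overview of the theoretical contributions

**The averaging equation.** We parametrize all smooth positive solutions of the equation for the volume density.

**Classification.** We prove that every manifold with orthogonal directions arises from one of these solutions.

**Arbitrary sampling densities.** We show that no reweighting of the Laplacian gives orthogonal directions on a manifold with finite fundamental group, such as a sphere.

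**Graphs.** We transfer the classification to graph sequences with a manifold limit.

### 2.3 Orthogonal eigenframes

Throughout, $(M,g)$ is a smooth, closed, connected Riemannian manifold of dimension $d$, and $\Delta=-\operatorname{div}\nabla$. In the theorems, $d\ge2$.

**Definition 1 (Orthogonal eigenframe).** An *orthogonal eigenframe* is a tuple of nonzero real functions $\phi_1,\dots,\phi_d$ such that, everywhere on $M$,

$$\Delta\phi_i=\lambda_i\phi_i\quad(\lambda_i>0),\qquad \langle\nabla\phi_i,\nabla\phi_j\rangle=0\quad(i\ne j).$$

The eigenvalues may coincide, and the gradients may vanish. The orthogonality condition is equivalent to $\Delta(\phi_i\phi_j)=(\lambda_i+\lambda_j)\phi_i\phi_j$.

### 2.4 The averaging equation

For a function $v$ on $Q=[-1,1]^d$, define its running averages

$$H_iv(s)=\int_0^1v(s_1,\dots,ts_i,\dots,s_d)\,dt .$$

The *averaging equation* is

$$v^{\,d-2}=\prod_{i=1}^dH_iv . \tag{2}$$

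**Definition 2 (Resonant index).** For $\alpha\in\mathbb Z_{\ge0}^d$, let $E(\alpha)=\sum_i\alpha_i/(\alpha_i+1)$. The index $\alpha$ is *resonant* if $E(\alpha)=2$. We write $\mathcal R$ for the set of resonant indices.

Each nonzero term of $E$ lies in $[\frac12,1)$, so a resonant index has three or four nonzero entries. Solving the equation gives the following list, up to the choice and order of the variables.

| Signature $(\alpha_i+1)$ | Monomial $s^\alpha$ | Number of indices |
|---|---|---|
| $(3,3,3)$ | $s_1^2s_2^2s_3^2$ | $\binom d3$ |
| $(2,4,4)$ | $s_1s_2^3s_3^3$ | $3\binom d3$ |
| $(2,3,6)$ | $s_1s_2^2s_3^5$ | $6\binom d3$ |
| $(2,2,2,2)$ | $s_1s_2s_3s_4$ | $\binom d4$ |

**Theorem 2.1 (Solutions of the averaging equation).** *Every smooth positive solution of (2) on $Q$ is real-analytic. It is determined by its resonant Taylor coefficients $a=(a_\alpha)_{\alpha\in\mathcal R}$ at the origin. The set $\mathcal U_d$ of vectors $a$ that occur is an open, contractible neighbourhood of $0$ in $\mathbb R^{\mathcal R}$, a space of dimension $10\binom d3+\binom d4$. For $d=2$, the only solution is $v\equiv1$.*

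The proof is in Appendix A.1. We write $v_a$ for the solution with coefficients $a$, so that $v_0\equiv1$.

### 2.5 Classification of orthogonal eigenframes

For $\lambda\in(0,\infty)^d$ and $a\in\mathcal U_d$, define a metric on $\mathbb R^d$ by

$$g_{\lambda,a}=\sum_{i=1}^d\frac{v_a}{H_iv_a}(\sin x_1,\dots,\sin x_d)\,\frac{dx_i^2}{\lambda_i}. \tag{3}$$

Let $\mathcal D$ be the group of maps $x\mapsto(\sigma_ix_i+2\pi k_i)_i$, where $\sigma\in\{\pm1\}^d$ and $k\in\mathbb Z^d$. A pair $(\Gamma,a)$ is *admissible* if $\Gamma\subset\mathcal D$ is a torsion-free subgroup of finite index, $a\in\mathcal U_d$, and $\sigma^\alpha a_\alpha=a_\alpha$ for every $\alpha\in\mathcal R$ and every sign vector $\sigma$ occurring in $\Gamma$.

Our main theorem is proved in Appendix A.2.

**Theorem 2.2 (Classification).** *Functions $\phi_1,\dots,\phi_d$ with $\max|\phi_i|=1$ form an orthogonal eigenframe on $(M,g)$, with eigenvalues $\lambda_i$, if and only if there are an admissible pair $(\Gamma,a)$ and an isometry*

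$$(M,g)\cong(\mathbb R^d/\Gamma,\ g_{\lambda,a})$$

*under which $\phi_i=\cos x_i$. The pair is unique up to a change of coordinates in $\mathcal D$. The metric is flat if and only if $a=0$.*

**Corollary 2.3 (Shapes with orthogonal directions).** *A closed manifold has a metric with an orthogonal eigenframe if and only if it is diffeomorphic to a flat manifold with holonomy group $(\mathbb Z/2)^k$ for some $k\ge0$.*

*For $d=2$, it is a torus or a Klein bottle, and the metric must be flat. For $d=3$, exactly seven manifolds qualify. For $d\geq3$, every qualifying manifold also has a non-flat metric with an orthogonal eigenframe.*

The corollary is proved in Appendix A.3.

### 2.6 Arbitrary sampling densities

Graph Laplacians built from non-uniform samples converge to weighted operators [10]. A topological obstruction holds for all of them (Appendix A.4).

**Theorem 2.4 (Obstruction for all weights).** *Let $\rho,\mu$ be smooth positive functions on $M$. If the operator $-\rho^{-1}\operatorname{div}(\mu\nabla\,\cdot\,)$ has $d$ nonconstant eigenfunctions with pairwise orthogonal gradients, then $\pi_1(M)$ is infinite.*

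### 2.7 From manifolds to graphs

Consider graphs with finite node sets $V_n\subset M$ and symmetric weights $w_{xy}\ge0$. Define

$$L_nu(x)=\sum_yw_{xy}\big(u(x)-u(y)\big),$$

$$\langle\nabla u,\nabla u'\rangle_x=\sum_yw_{xy}\big(u(y)-u(x)\big)\big(u'(y)-u'(x)\big).$$

When all edges have the same weight, the second expression is a multiple of the pointwise scalar product used in [3]. Let $\|u\|^2$ be the average of $u^2$ over $V_n$. We say that the graphs *approximate $M$* if:

1. the uniform measure on $V_n$ converges weakly to the normalized volume;
2. $\|L_nf-\Delta f\|\to0$ for every smooth $f$;
3. for every $k$, the $k$-th eigenvalue of $L_n$ converges to that of $\Delta$.

For example, join $n$ uniform samples from a submanifold of Euclidean space whenever they are within distance $r_n$, and scale the Laplacian suitably. The three conditions hold almost surely if $r_n\to0$ and $nr_n^{d+4}/\log n\to\infty$ [5, 10].

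Fix indices $1\le k_1<\dots<k_d$ and corresponding orthonormal eigenvectors $u_1,\dots,u_d$ of $L_n$. Their *orthogonality defect* is

$$\delta_n=\frac1{|V_n|}\sum_{x\in V_n}\sum_{i<j}\big|\langle\nabla u_i,\nabla u_j\rangle_x\big| .$$

**Theorem 2.5 (Orthogonal directions on graphs).** *Suppose the graphs approximate $M$. If $\liminf\delta_n=0$, then $(M,g)$ is one of the manifolds of Theorem 2.2. Conversely, if the eigenvalues of $\Delta$ with indices $k_i$ are simple and their eigenfunctions form an orthogonal eigenframe, then $\delta_n\to0$.*

The proof is in Appendix A.5.

## 3 Results and discussion

### 3.1 Explicit curved examples

Two of the four types have simple closed forms:

$$v=(1+t\,s_1^2s_2^2s_3^2)^{-3/2}\quad(d=3),\qquad v=(1+t\,s_1s_2s_3s_4)^{-2}\quad(d=4).$$

Direct integration gives $H_iv=v^{1/3}$ in the first case and $H_iv=v^{1/2}$ in the second, which verifies (2). The first solution yields the metric (1).

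These directions can be exactly the ones selected by the lowest-frequency rule of [3]. At $t=0$, the first positive eigenvalue of (1) is $1$, with three cosines and three sines as eigenfunctions. The cosines keep this eigenvalue for all $t$, whereas

$$\Delta\sin x_1=(1+t\sin^2x_2\sin^2x_3)\sin x_1 .$$

First-order perturbation in each parity class moves the other three eigenvalues to $1+t/4+O(t^2)$. For small $t>0$, the cosines are therefore the first three nonconstant eigenfunctions. Taking distinct $\lambda_i$ close to $1$ in (3) makes their eigenvalues simple.

A full set of $d$ directions is needed for a finite-dimensional classification. For an arbitrary periodic function $b$, the metric $dx_1^2+dx_2^2+(dx_3+b(x_1,x_2)\,dx_1)^2$ has the eigenfunctions $\cos x_1$ and $\cos x_2$, with orthogonal gradients.

### 3.2 Comparison to the literature

**Eigenfunction coordinates.** Jones, Maggioni and Schul [12] construct local bi-Lipschitz charts from $d$ eigenfunctions. Bates [2] bounds the number needed for an embedding, and Chen and Meilă [6] study how to select independent ones. Orthogonal coordinates exist locally on every Riemannian three-manifold [8]. Theorem 2.2 describes what remains when orthogonality and the eigenvalue equations are imposed together and globally.

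**Rigidity.** The closest results we know are those of Schildkraut and Speciel [13] and Greilhuber and Speciel [11], which recognize flatness from the multiplication of a whole eigenbasis. Our hypothesis concerns only $\binom d2$ products. It determines the topology, but permits curvature. Spectral splitting theorems for manifolds [7] and graphs [9] assume a curvature bound attained by the first eigenvalue, which we do not.

**Independence.** On Wiener space, two multiple integrals are independent exactly when their gradients are orthogonal [14]. Product manifold learning [17] detects factors through products of eigenvectors whose eigenvalues add. In (1) these identities hold exactly, yet for $t\neq0$ the three cosines are not independent under the volume measure. Indeed, the density $v$ equals $1$ on the coordinate planes without being constant, so it does not factor.

## 4 Conclusion

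Locally orthogonal eigenfunction directions force the topology of a periodic grid, up to a finite quotient. On any other closed manifold, no choice of frequencies produces them. From dimension three on, they do not force the geometry of a grid, and the four Euclidean signatures account for all the remaining freedom.

The results concern exact orthogonality and limits of graphs at fixed eigenvector indices. They do not classify individual finite graphs or manifolds with boundary. We have also not described the boundary of $\mathcal U_d$.

## A Appendix - Mathematical proofs

### A.1 Proof for Theorem 2.1 (Solutions of the averaging equation)

Write (2) as $\mathcal N(v)=0$, where

$$\mathcal N(v)=(d-2)\log v-\sum_i\log H_iv .$$

We have $H_iv=v$ on $\{s_i=0\}$. Thus $v(0)=1$, and the restriction of a solution to a coordinate subspace solves the equation in that dimension.

If $v$ is a solution, so is $v(ts)$ for $0\le t\le1$. This replaces $a_\alpha$ by $t^{|\alpha|}a_\alpha$, so $\mathcal U_d$ is contractible.

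**Step 1: dimension two.** Put $A=H_1v$, so that $H_2v=1/A$. Since $v=\partial_1(s_1A)=\partial_2(s_2/A)$,

$$s_1\partial_1A+A^{-2}s_2\partial_2A=A^{-1}-A .$$

At a maximum of $A$ on the square, both terms on the left are nonnegative, so $\max A\le1$. At a minimum they are nonpositive, so $\min A\ge1$. Hence $A\equiv1$ and $v\equiv1$.

From now on $d\ge3$. By this step, every solution equals $1$ on each coordinate plane of dimension two.

**Step 2: a monomial ideal.** Let

$$\mathcal B=\{0,\dots,6\}^d,\qquad \mathcal G=\{\gamma\in\mathcal B:E(\gamma)>2\},$$

and let $\mathcal J\subset C^\infty(Q)$ be the ideal generated by the monomials $s^\gamma$, $\gamma\in\mathcal G$. Each $H_i$ preserves $\mathcal J$. We use the following fact.

> (F) If $\alpha\in\mathcal B\setminus\mathcal G$ has an entry equal to $6$, then it has at most two nonzero entries, or its nonzero entries are $1,1,6$.

Indeed, the other entries contribute at most $\frac87$ to $E(\alpha)$, whereas $\frac12+\frac23>\frac87$. In both cases of (F), increasing the entries equal to $6$ keeps $E<2$. Truncating exponents at $6$ therefore shows that every monomial with $E>2$ belongs to $\mathcal J$.

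Taylor's formula with sixth-order integral remainder, applied in each variable, gives

$$w=\sum_{\alpha\in\mathcal B}s^\alpha\,T_\alpha w . \tag{4}$$

Here $T_\alpha w(s)$ is an integral of $\partial^\alpha w$ against a positive measure of mass at most one. The integration points have coordinates $t_is_i$, $0\le t_i\le1$, where $\alpha_i=6$, and $0$ elsewhere. They lie in

$$Q_\alpha=\{s\in Q:s_i=0\text{ whenever }\alpha_i<6\}.$$

Consequently,

$$w\in\mathcal J\iff\partial^\alpha w=0\text{ on }Q_\alpha\text{ for every }\alpha\in\mathcal B\setminus\mathcal G. \tag{5}$$

The implication from right to left follows from (4). For the converse, $\partial^\alpha(s^\gamma f)$ vanishes on $Q_\alpha$ unless $\gamma\le\alpha$, and $E$ is increasing.

**Step 3: the form of a solution.** We claim that every solution satisfies

$$v-1-\sum_{\alpha\in\mathcal R}a_\alpha s^\alpha\in\mathcal J . \tag{6}$$

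The linearization of $\mathcal N$ at $1$ multiplies $s^\alpha$ by $E(\alpha)-2$. Let $\alpha$ be componentwise minimal among the indices of nonzero Taylor coefficients of $v-1$. The nonlinear terms contribute nothing at $\alpha$, so $\alpha$ is resonant. All nonzero coefficients of $v-1$ therefore have $E\ge2$.

This verifies the condition in (5), for the function in (6), when $\alpha$ has no entry equal to $6$. Step 1 verifies it when $\alpha$ has at most two nonzero entries, because resonant monomials involve at least three variables.

By (F), it remains to consider $\alpha=(1,1,6,0,\dots,0)$, up to order. Put $f(s_3)=\partial_1\partial_2v(0,0,s_3,0,\dots,0)$. In the first three variables we have $v=H_1v\,H_2v\,H_3v$, and $v-1$ is divisible by $s_1s_2$. Comparing coefficients of $s_1s_2$ gives

$$f=\tfrac12f+\tfrac12f+H_3f,$$

so $f=0$. No index $(1,1,n,0,\dots,0)$ is resonant, so the resonant monomials contribute nothing here either. This proves (6).

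**Step 4: a weighted estimate.** Let $\delta=\min_{\gamma\in\mathcal G}E(\gamma)-2>0$. Given $C>0$, put $K=2dC/\delta$ and

$$\omega(s)=e^{K\sum_i|s_i|}\sum_{\gamma\in\mathcal G}|s^\gamma| .$$

The exponential factor is the standard Bielecki weight for Volterra equations. Let $\|w\|_\omega$ be the least constant with $|w|\le\|w\|_\omega\,\omega$. We have

$$(1+C|s_i|)\int_0^1t^{\gamma_i}e^{-K(1-t)|s_i|}\,dt\le\frac1{\gamma_i+1}+\frac CK,$$

and $\sum_i1/(\gamma_i+1)\le d-2-\delta$ for $\gamma\in\mathcal G$. Hence

$$\sum_i(1+C|s_i|)\,|H_iw|\le\Big(d-2-\frac\delta2\Big)\|w\|_\omega\,\omega . \tag{7}$$

This also holds on any product of convex complex neighbourhoods of $[-1,1]$.

**Step 5: uniqueness.** Let $v,\tilde v$ be solutions and $w=v-\tilde v$. Subtracting their equations gives

$$(d-2)w=\sum_i\beta_iH_iw,\qquad \beta_i=\frac{\int_0^1\big(H_i(\tilde v+tw)\big)^{-1}dt}{\int_0^1(\tilde v+tw)^{-1}dt}. \tag{8}$$

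The smooth function $\beta_i$ equals $1$ on $\{s_i=0\}$, so $|\beta_i|\le1+C|s_i|$ for some $C$. If the resonant coefficients of $v$ and $\tilde v$ agree, then $\|w\|_\omega<\infty$ by (6). Now (7) and (8) force $w=0$.

By dilation, this uniqueness and Step 1 also hold for solutions defined only on the open cube.

**Step 6: existence and analyticity.** Suppose $u=1+w$ is positive and has the form (6), with arbitrary resonant coefficients. Then $\mathcal N(u)\in\mathcal J$. Indeed, the linear part of $\mathcal N$ kills resonant monomials and preserves $\mathcal J$. The remaining terms are smooth multiples of $w^2$ and $(H_iw)^2$, and a product of two resonant monomials has $E>2$. The same computation applies to formal Taylor series.

Fix a solution $v$ with coefficients $a$. Constants below depend only on $v$. Write the element of $\mathcal J$ in (6) as $\sum s^\gamma f_\gamma$. Given a small $\eta>0$, approximate the $f_\gamma$ by real polynomials, and replace $a$ by any sufficiently close $a'$. This gives a polynomial $u$ with $\|u-v\|_{C^{6d}}\le\eta$. Then $\mathcal N(u)\in\mathcal J$ and $\|\mathcal N(u)\|_{C^{6d}}=O(\eta)$.

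Choose a convex neighbourhood $U\subset\{|z|<2\}$ of $[-1,1]$ so thin that, on $U^d$:

- the real parts of $u$ and $H_iu$ exceed $\frac12\min v$;
- $u$ and its first derivatives are $O(1)$;
- the derivatives of $\mathcal N(u)$ of order at most $6d$ are $O(\eta)$.

The first two properties give $|u/H_iu|\le1+C|s_i|$. Use this $C$ to define $\omega$. The vanishing in (5) extends to complex points, so (4) gives $\|\mathcal N(u)\|_\omega=O(\eta)$ on $U^d$.

Consider the real Banach space of holomorphic functions $w$ on $U^d$ that are real on $Q$, have $\|w\|_\omega<\infty$, and have Taylor series at $0$ supported on $\{E>2\}$. Near zero, this space is preserved by

$$\Psi(w)=w-\frac{u\,\mathcal N(u+w)}{d-2}.$$

The derivative of $\Psi$ is

$$D\Psi(w)\dot w=\Big(1-\frac u{u+w}\Big)\dot w+\frac1{d-2}\sum_i\frac{u}{H_i(u+w)}\,H_i\dot w .$$

By (7), its norm at $w=0$ is at most $1-\frac{\delta}{2(d-2)}$. Each $H_i$ has norm at most one, and $\omega$ is bounded. The norm of $D\Psi$ is therefore at most $1-\frac\delta{4(d-2)}$ on a ball whose radius depends only on $v$. We take this radius small enough that $u+w$ stays positive on $Q$.

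Since $\|\Psi(0)\|_\omega=O(\eta)$, for small $\eta$ the map $\Psi$ is a contraction of this ball. Its fixed point gives a positive analytic solution $u+w$ with coefficients $a'$.

Thus $\mathcal U_d$ is open, and it contains $0$ because $v\equiv1$ is a solution. For $a'=a$, Step 5 gives $u+w=v$, so $v$ is analytic. ∎

### A.2 Proof for Theorem 2.2 (Classification)

Let $\phi_1,\dots,\phi_d$ be an orthogonal eigenframe. We allow $d=1$ as the base of an induction. In that case $M$ is a circle and $\phi_1$ is a multiple of a cosine.

For $i\neq j$, the flow of $\nabla\phi_j$ consists of diffeomorphisms that preserve $\phi_i$. It therefore preserves the critical set of $\phi_i$.

We use leading Taylor polynomials, as in [4]. In normal coordinates at a point $z$, write

$$\phi_i-\phi_i(z)=p_i+O(|x|^{n_i+1}),$$

where $p_i\ne0$ is homogeneous of degree $n_i\geq1$. If $\phi_i(z)\ne0$, the eigenvalue equation gives $n_i\le2$. If $\phi_i(z)=0$, then $n_i$ is finite because a nonzero eigenfunction cannot vanish to infinite order [1], and the equation shows that $p_i$ is harmonic. In all cases the Euclidean Laplacian of $p_i$ is constant. The lowest-order terms of the orthogonality relations give $\nabla p_i\cdot\nabla p_j=0$ for $i\ne j$.

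**Lemma A.1 (Rank one).** *If $\nabla\phi_1(z)=0$ and $\phi_1(z)\neq0$, then the Hessian of $\phi_1$ at $z$ has rank one.*

*Proof.* The Hessian has nonzero trace, so its rank $r$ is positive. Decompose $\mathbb R^d=\bigoplus_hV_h$ into its eigenspaces, with variables $x_h\in V_h$. Then $p_1=\frac12\sum_hh|x_h|^2$.

Give a monomial the weight $\sum_hh\deg_{x_h}$. For $j\ge2$, the identity $\nabla p_1\cdot\nabla p_j=0$ says that every monomial of $p_j$ has weight zero.

Let $\nabla_h$ and $\Delta_h$ be the gradient and Laplacian in $x_h$. For $j,l\ge2$, the polynomials $\Delta_hp_j$ and $\nabla_hp_j\cdot\nabla_hp_l$ have weight $-2h$. Separating weights gives

$$\Delta_hp_j=0\quad(h\ne0),\qquad \nabla_hp_j\cdot\nabla_hp_l=0\quad(\text{all }h,\ j\ne l).$$

Evaluating the second identity at a generic point shows that at most $\dim V_h$ of $p_2,\dots,p_d$ involve $x_h$.

Call $p_j$ *mixed* if it involves some $x_h$ with $h\ne0$. Having weight zero, it then involves at least two such eigenspaces. So at most $r/2$ of the polynomials are mixed. The others involve $x_0$, so there are at most $d-r$ of them. Hence $d-1\le d-r/2$, that is, $r\le2$.

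Suppose $r=2$. Then a mixed polynomial exists, so there are two distinct nonzero eigenvalues $h,h'$, with one-dimensional eigenspaces. By the first identity, this polynomial has degree at most one in each of $x_h$ and $x_{h'}$. Weight zero forces $h+h'=0$, contradicting the nonzero trace. ∎

**Lemma A.2 (Walls).** *Let $d\geq2$. Each critical point of $\phi_1$ with nonzero value lies on a closed connected hypersurface $\Sigma$, called a wall, which coincides with the critical set in a neighbourhood of $\Sigma$. The gradients of $\phi_2,\dots,\phi_d$ are tangent to $\Sigma$, and these functions restrict to an orthogonal eigenframe on $\Sigma$ with the same eigenvalues.*

*Proof.* By Lemma A.1, choose coordinates at the point $z$ in which $p_1$ is a multiple of $x_1^2$. Then $p_2,\dots,p_d$ do not depend on $x_1$. Near $z$, the set $S=\{\partial_1\phi_1=0\}$ is a smooth hypersurface. It is tangent to $\{x_1=0\}$ and contains all nearby critical points.

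Let $D$ be the determinant of the vectors $\partial_1,\nabla\phi_2,\dots,\nabla\phi_d$. At a noncritical point of $S$, they are all orthogonal to the nonzero vector $\nabla\phi_1$, so $D=0$.

The leading term of $D$ at $z$ is $\det(\partial_lp_j)_{j,l\ge2}$. This is a nonzero polynomial in $x_2,\dots,x_d$, because its absolute value is $\prod_{j\ge2}|\nabla p_j|$. Some derivative of $D|_S$, possibly of order zero, is therefore nonzero throughout a neighbourhood of $z$. There $D$ cannot vanish on a nonempty open subset of $S$. The noncritical points form an open subset, so all points of $S$ near $z$ are critical.

It follows that for $c\neq0$ the compact set $\{\phi_1=c,\ \nabla\phi_1=0\}$ is a hypersurface. Let $\Sigma$ be its component through $z$.

In local Fermi coordinates, $g=dt^2+g_t$, where $t$ is the signed distance to $\Sigma$. The eigenvalue equation gives

$$\phi_1=c-\tfrac12\lambda_1c\,t^2+O(t^3), \tag{9}$$

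and the tangential derivatives of $\phi_1$ are $O(t^3)$. Orthogonality now gives $\partial_t\phi_j=O(t^2)$ for $j\geq2$. Thus $\partial_t\phi_j=\partial_t^2\phi_j=0$ on $\Sigma$, and $\Delta\phi_j=\Delta_\Sigma\phi_j$ there. The restriction of $\phi_j$ is nonconstant because $p_j$ does not depend on $x_1$. ∎

**Lemma A.3 (No critical zeros).** *No $\phi_i$ has a critical point with value zero.*

*Proof.* We use induction on $d$, the case $d=1$ being clear. The set $Z_i=\{\phi_i=0,\ \nabla\phi_i=0\}$ is compact and invariant under all the gradient flows.

Suppose some $\phi_j$ is not identically zero on $Z_i$. A maximum of $|\phi_j|$ on $Z_i$ is a critical point of $\phi_j$, since $\phi_j$ has derivative $|\nabla\phi_j|^2$ along its own flow. This point lies on a wall of $\phi_j$, on which $\phi_i$ then has a critical zero. That contradicts the induction hypothesis. Hence

$$\phi_1=\dots=\phi_d=0\quad\text{on every }Z_i. \tag{10}$$

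By invariance, all the gradients vanish there too. Suppose some $Z_i$ contains a point $z$. At $z$, every $p_j$ is harmonic of degree $n_j\ge2$.

We need a transport identity. Let $Y=\nabla\phi_1$ and $\xi=d\phi_2\wedge\dots\wedge d\phi_d$. Where $Y\ne0$, the relation $\iota_Y\xi=0$ gives $\xi=q\,\iota_Y\mathrm{vol}$ for a function $q$. The flow of $Y$ preserves $\xi$, and $\operatorname{div}Y=-\lambda_1\phi_1$. Therefore

$$|q|=\frac{\prod_{j\ge2}|\nabla\phi_j|}{|\nabla\phi_1|},\qquad Yq=\lambda_1\phi_1q . \tag{11}$$

*Case $d\ge3$.* Relabel so that $n=n_1$ is the smallest degree. In polar coordinates $(r,\theta)$ at $z$, the flow of $Y$ satisfies

$$\dot r=r^{n-1}\big(np_1(\theta)+O(r)\big),\qquad \dot\theta=r^{n-2}\big(\nabla_{S^{d-1}}p_1(\theta)+O(r)\big).$$

The harmonic polynomial $p_1$ changes sign, so it attains a positive regular value $b$ on the unit sphere. Consider the cone

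$$\mathcal C=\{0<r\le r_0,\ p_1(\theta)\ge b\}.$$

For small $r_0$, forward trajectories can leave $\mathcal C$ only through $r=r_0$. In $\mathcal C$, both $\dot r$ and $|\nabla\phi_1|$ are at least a positive multiple of $r^{n-1}$, and $0<\phi_1=O(r^n)$. So every trajectory reaches $r=r_0$, and $\int\phi_1\,dt$ is uniformly bounded up to that time. By (11), $|q|$ changes by a bounded factor along the way.

On the other hand, $\sum_{j\ge2}(n_j-1)\ge2(n-1)$, so $q=O(r^{n-1})$ in $\mathcal C$. Take starting points in $\mathcal C$ tending to $z$, and let $z'$ be a limit of their exit points. Then

$$q(z')=0,\qquad\phi_j(z')=0\quad(j\ge2),\qquad\phi_1(z')>0 .$$

By (11), $z'\in Z_j$ for some $j\ge2$. This contradicts (10).

*Case $d=2$.* For harmonic polynomials in the plane, $|\nabla p_i|$ is a positive multiple of $r^{n_i-1}$. So $\tau_i=|\nabla\phi_i|^2$ is positive on a punctured neighbourhood of $z$. Put

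$$P_i=\tau_i+\lambda_i\phi_i^2,\qquad R=\tau_2/\tau_1 .$$

Since $q^2=R$, identity (11) reads $YP_2=R\,YP_1$. By symmetry the same holds along $\nabla\phi_2$. Hence $dP_2=R\,dP_1$, and so $dR\wedge dP_1=0$.

The leading term of $P_1$ is a positive multiple of $r^{2n_1-2}$. Its small level sets near $z$ are therefore regular closed curves around $z$. On each of them $P_1$, $P_2$ and $R$ are constant, and so is

$$P_2-RP_1=\lambda_2\phi_2^2-R\lambda_1\phi_1^2 .$$

Each $\phi_i$ changes sign on the curve. Evaluating at a zero of each shows that this constant is both nonnegative and nonpositive, hence zero.

Thus $\phi_1$ and $\phi_2$ have the same nodal curves near $z$. Their nonzero gradients are parallel along these curves, contradicting orthogonality. ∎

The critical set of each $\phi_i$ is now a finite union of walls. By (9), positive walls are local maxima and negative walls are local minima.

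**Lemma A.4 (Equal heights).** *The value of $|\phi_1|$ is the same on all its walls.*

*Proof.* The gradient trajectory through a noncritical point tends to a positive wall in forward time and to a negative wall in backward time. By (9), the basins of the walls are open. The two limiting values $c^+$ and $c^-$ are therefore constant on each component $\Omega$ of the noncritical set.

Let $\Sigma$ be a positive wall adjacent to $\Omega$. At every point of $\Sigma$, at least one local side lies in $\Omega$. Taking successive walls of $\phi_2,\phi_3,\dots$ inside $\Sigma$, we find a point $z\in\Sigma$ that is critical for all the functions.

Now start again from $M$ and take the successive walls of $\phi_d,\dots,\phi_2$ through $z$. We obtain a closed curve through $z$, to which $\nabla\phi_1$ is tangent. By Lemma A.2, on this curve

$$\phi_1=c^+\cos(\sqrt{\lambda_1}\,t),$$

where $t$ is arclength from $z$. The curve is transverse to $\Sigma$, by (9). One of the arcs $0<\pm t<\pi/\sqrt{\lambda_1}$ is therefore a trajectory in $\Omega$, and $c^-=-c^+$.

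The function equal to $|\phi_1|$ on the walls and to $c^+$ elsewhere is thus locally constant. Since $M$ is connected, it is constant. ∎

**Global coordinates.** Normalize $\max|\phi_i|=1$. Then the critical set of $\phi_i$ is exactly $\{|\phi_i|=1\}$.

Locally we can write $\phi_i=\cos x_i$, with $x_i$ smooth and $dx_i\ne0$. This is clear away from the walls. Near a wall, (9) shows that $1-\phi_i^2$ is the square of a smooth defining function, which we take as $\sin x_i$. Two choices of $x_i$ on a connected set differ by a single map $x_i\mapsto\pm x_i+2\pi k$.

The functions $x_i$ therefore extend to the universal cover and give a map $X:\widetilde M\to\mathbb R^d$, unique up to $\mathcal D$. Their differentials are nonzero and, by continuity, orthogonal everywhere.

The flat metric $\sum dx_i^2$ descends to the compact manifold $M$, so it is complete. Hence $X$ is a covering map, and thus a diffeomorphism. The deck group becomes a subgroup $\Gamma\subset\mathcal D$ acting freely with compact quotient. Equivalently, $\Gamma$ is torsion-free and has finite index.

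**Reduction to the averaging equation.** In these coordinates, write

$$g=\sum_i\frac{dx_i^2}{\lambda_iF_i},\qquad v=\prod_iF_i^{-1/2}.$$

The equation $\Delta\cos x_i=\lambda_i\cos x_i$ becomes

$$\partial_{x_i}(vF_i\sin x_i)=v\cos x_i . \tag{12}$$

On each open cube $\{|x_i-\pi k_i|<\pi/2\text{ for all }i\}$, use the coordinates $s_i=\sin x_i$. There (12) reads $\partial_{s_i}(s_ivF_i)=v$, which is equivalent to $vF_i=H_iv$. Multiplying over $i$ gives (2).

**Matching adjacent cubes.** We show that $v$ is the same function of $s$ on all cubes. For $d=2$ it equals $1$, so let $d\ge3$.

Let $v,\tilde v$ be the solutions on two cubes that share a face, say $s_1=1$. The other faces are treated identically. The difference $w=v-\tilde v$ satisfies (8). On the $s_1$-axis both solutions equal $1$, so every $\beta_i$ equals $1$ there.

Suppose some derivative $f(s_1)=\partial^\alpha w(s_1,0,\dots,0)$, taken only in $s_2,\dots,s_d$, is not identically zero on $[0,1)$. Choose $\alpha$ minimal. Differentiating (8) gives, on this interval,

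$$\kappa f=H_1f,\qquad\kappa=d-2-\sum_{j\ge2}\frac1{\alpha_j+1}.$$

If $\kappa=0$, then $f=0$. Otherwise $f=c\,s_1^{1/\kappa-1}$ on $(0,1)$. But $f(s_1)\to0$ as $s_1\to1$, since $v$ and $\tilde v$ come from one smooth function of $x$. So again $f=0$, a contradiction.

Thus the Taylor series of $w$ at the origin vanishes, and Step 5 of Appendix A.1 gives $v=\tilde v$.

Consequently $v$ is a function of $s\in Q$, and is even in each $x_i$ about $\pm\pi/2$. A smooth function that is even in a variable is a smooth function of its square [15]. So $v$ is smooth on the closed cube. By Theorem 2.1, $v=v_a$ for a unique $a\in\mathcal U_d$, and $g=g_{\lambda,a}$.

**Admissibility and the converse.** An element of $\mathcal D$ with sign vector $\sigma$ acts by $s\mapsto\sigma s$. It preserves $g_{\lambda,a}$ exactly when it preserves $v_a$. By uniqueness, this means $\sigma^\alpha a_\alpha=a_\alpha$ for all $\alpha\in\mathcal R$. So $(\Gamma,a)$ is admissible, and it is unique up to $\mathcal D$ because $X$ is.

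Conversely, given an admissible pair, put $F_i=H_iv_a/v_a$. Equation (2) gives $\prod F_i=v_a^{-2}$, and (12) holds. The functions $\cos x_i$ therefore form an orthogonal eigenframe on $\mathbb R^d/\Gamma$.

**Curvature.** If $a=0$, the metric is flat. Otherwise, let $N$ be the lowest degree in the Taylor series of $v_a-1$. By Step 3 of Appendix A.1, all terms of that degree are resonant. Hence

$$\lambda_ig_{ii}=1+\sum_{\alpha\in\mathcal R,\ |\alpha|=N}\frac{\alpha_i}{\alpha_i+1}\,a_\alpha x^\alpha+O(|x|^{N+1}).$$

Choose a term with $a_\alpha\ne0$, and three distinct indices $i,j,l$ in the support of $\alpha$. Since the metric is diagonal, its curvature satisfies

$$R_{ijil}=\pm\tfrac12\partial_j\partial_lg_{ii}+O(|x|^{2N-2}).$$

This has a nonzero term of degree $N-2$, so the metric is not flat. ∎

### A.3 Proof for Corollary 2.3 (Shapes with orthogonal directions)

The holonomy group of the flat manifold $\mathbb R^d/\Gamma$ is a subgroup of $\{\pm1\}^d$.

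Conversely, take a Bieberbach group with holonomy $(\mathbb Z/2)^k$. Averaging over the holonomy gives an origin for which all translation parts lie in the rational span of its lattice. Commuting involutions are simultaneously diagonalizable over $\mathbb Q$. After clearing denominators and scaling by $2\pi$, the group lies in $\mathcal D$, and $a=0$ is admissible.

For $d=2$ there are no resonant indices, and the closed flat surfaces are tori and Klein bottles. For $d\ge3$, the monomial $s_1^2s_2^2s_3^2$ is invariant under all sign changes. Giving it a small nonzero coefficient is therefore admissible for every $\Gamma$.

There are ten closed flat three-manifolds up to diffeomorphism [16]. Three have holonomy $\mathbb Z/3$, $\mathbb Z/4$ or $\mathbb Z/6$. The other seven have holonomy $1$, $\mathbb Z/2$ or $(\mathbb Z/2)^2$. ∎

### A.4 Proof for Theorem 2.4 (Obstruction for all weights)

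Suppose $\pi_1(M)$ is finite. Passing to the universal cover, we may assume that $M$ is simply connected.

The weighted eigenvalue equation has the form

$$\Delta\phi=\langle\nabla\log\mu,\nabla\phi\rangle+\lambda(\rho/\mu)\,\phi .$$

Its leading Taylor polynomials have the properties listed in Appendix A.2. Lemma A.1 and the construction of the hypersurface in Lemma A.2 use only these properties. So the critical points of $\phi_1$ with nonzero value form walls. They are nondegenerate maxima in the normal direction when positive, and minima when negative.

In a positive nodal domain, every forward gradient trajectory tends to a wall, and each wall has an open basin. By connectedness, the domain contains exactly one wall. The same holds for negative domains, using the backward flow. There are finitely many nodal domains by Courant's theorem, hence finitely many walls.

Every closed connected hypersurface separates a simply connected manifold. Among the sides of all the walls, choose one, $\Omega$, that is minimal under inclusion. Its interior contains no wall. Changing the sign of $\phi_1$ if necessary, assume $\phi_1>0$ on $\partial\Omega$.

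Since $\nabla\phi_1=0$ on $\partial\Omega$, the divergence theorem gives $\int_\Omega\rho\,\phi_1=0$. So $\phi_1$ has a negative minimum in the interior of $\Omega$. This minimum lies on a wall, a contradiction. ∎

### A.5 Proof for Theorem 2.5 (Orthogonal directions on graphs)

Take an orthonormal basis of an eigenspace of $\Delta$, with eigenvalue $\lambda$, and restrict it to $V_n$. By conditions 1 and 2, the restrictions are asymptotically orthonormal approximate eigenvectors of $L_n$.

By condition 3, they lie within $o(1)$ of the spectral subspace of $L_n$ near $\lambda$, and that subspace has the same dimension. Every subsequence therefore has a further subsequence along which $\|u_i-\phi_i\|\to0$. Here the $\phi_i$ are unit eigenfunctions for the eigenvalues with indices $k_i$.

Put $e_i=u_i-\phi_i$. The norms $\|L_ne_i\|$ are bounded, so

$$\frac1{|V_n|}\sum_x\langle\nabla e_i,\nabla e_i\rangle_x=\frac2{|V_n|}\sum_xe_i(x)L_ne_i(x)\longrightarrow0 .$$

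For smooth $f,h$ we have the identity

$$\langle\nabla f,\nabla h\rangle_x=\big(fL_nh+hL_nf-L_n(fh)\big)(x).$$

By condition 2, this differs from $2\langle\nabla f,\nabla h\rangle_g$ by $o(1)$ in mean square. The Cauchy–Schwarz inequality and condition 1 now give, along the subsequence,

$$\delta_n\longrightarrow\frac2{\operatorname{vol}M}\sum_{i<j}\int_M\big|\langle\nabla\phi_i,\nabla\phi_j\rangle_g\big| .$$

If $\liminf\delta_n=0$, start from a subsequence along which $\delta_n\to0$. The limiting functions form an orthogonal eigenframe, and Theorem 2.2 applies.

If the eigenvalues are simple, the $\phi_i$ are determined up to sign. When they form an orthogonal eigenframe, every subsequence has a further subsequence with $\delta_n\to0$. Hence $\delta_n\to0$. ∎
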